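# RATES OF STRONG UNIFORM CONVERGENCE FROM TWO PRODUCT IDENTITIES

Claude

*Autonomous unpublished manuscript*

Key words and phrases: empirical process, capacity, relative deviation, symmetrization, exponential bounds.

AMS subject classification: Primary 60F15; Secondary 60E15

## ABSTRACT

Pollard (1982) gave an almost-sure rate of uniform convergence for weighted empirical processes indexed by countable, uniformly bounded classes of functions with polynomial capacity. This paper proves his theorem in full by a short argument, in which products replace exponentials of sums. Bringing in a second sample, and averaging over exchanges between the two samples, then become identities. What remains is one finite approximation, the bound $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, Markov's inequality, and the Borel–Cantelli lemma.

## SECTION 1: Introduction

The value of a kernel density estimator at a point is a rescaled sample average, of a function whose mean shrinks with the bandwidth. To control the estimator everywhere, one must control a whole class of such averages, each to an accuracy that is small compared with the size of its function.

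Let $\xi_1,\xi_2,\ldots$ be independent observations from a distribution $P$ on a measurable space $S$. Write $P_n$ for the empirical measure of the first $n$, and $Qf$ for the integral of $f$ with respect to $Q$. Given classes $\mathcal F_n$ and weights $\sigma(f)\ge P|f|$, how fast does

$$\sup_{f\in\mathcal F_n}|P_nf-Pf|/\sigma(f)$$

tend to zero? Pollard (1982) treated countable classes that are bounded by 1 and have polynomial capacity. He showed that, with $h_n$ the infimum of the weights, any decreasing rate of larger order than $(\log n/nh_n)^{1/2}$ is attained almost surely.

The usual proofs of such results introduce a second sample and then estimate tail probabilities or exponential moments for the difference between the samples. I shall work instead with

$$\prod_{i=1}^n\bigl(1+g(\xi_i)-Pg\bigr),$$

where $g$ is a small multiple of the positive or negative part of $f$. A large deviation makes this product large. Because the product is affine in each factor, the second sample can be integrated out exactly, and exchanges between the samples can be averaged exactly. Section 3 turns these two facts into a bound for the expected supremum of the product. Section 4 deduces the theorem.

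## SECTION 2: Statement of the results

The size of a class enters only through the following quantity.

**1 Definition:** For a probability measure $Q$ and $\delta>0$, call a family of functions $\delta$-separated if $Q(f-g)^2>\delta^2$ for any two of its members. The capacity $C(\mathcal F,Q,\delta)$ is the maximum size of such a family inside $\mathcal F$.

A separated family of maximum size also approximates the class. Every $f$ in $\mathcal F$ has $Q(f-f_0)^2\le\delta^2$ for some member $f_0$, since otherwise $f$ could be added to the family.

**2 Theorem** (Pollard 1982)**:** For each $n$, let $\mathcal F_n$ be a countable class of measurable functions from $S$ into $[-1,1]$. Assume that a single pair of constants $A,W$ gives

$$C(\mathcal F_n,Q,\delta)\le A\delta^{-W}\tag{3}$$

for all $n$, all probability measures $Q$, and all $\delta$ in $(0,1)$. Attach to each $f$ a weight $\sigma(f)\ge P|f|$, and put $h_n=\inf_{\mathcal F_n}\sigma(f)$. Then, for every decreasing positive sequence $\{\alpha_n\}$ such that $nh_n\alpha_n^2/\log n\to\infty$,

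$$\sup_{f\in\mathcal F_n}|P_nf-Pf|/\sigma(f)=o(\alpha_n)\qquad\text{almost surely.}$$

The proof gives an explicit bound under the same assumptions on the classes and weights. Whenever $h_n>0$ and $0<\lambda\le\frac12$,

$$\mathbb P\Bigl\{\sup_{f\in\mathcal F_n}|P_nf-Pf|/\sigma(f)>12\lambda\Bigr\}\le 4eA(2n)^{3W/2}\exp(-nh_n\lambda^2).\tag{4}$$

The original argument passed through stratification, symmetrization, conditioning, chaining, and recursion. Pollard (1984, Theorem II.37) avoided the last two by a square-root device of Le Cam, in a version with a common bound in place of individual weights. The ratio inequalities of Pollard (1995, circulated in 1986) and Haussler (1992) yield Theorem 2 without stratification as well. Their proofs need a symmetrization inequality for tail probabilities, some algebra for a random denominator, and an exponential bound such as Hoeffding's.

Two recent arguments symmetrize by Jensen's inequality, as is done for shifted and offset processes (Liang, Rakhlin and Sridharan 2015; Zhivotovskiy and Hanneke 2018). Portier (2026) combines a convexity lemma with a sub-Gaussian bound, under a combinatorial assumption on subgraphs. Li, Han and Jun (2026, Lemma 21) prove a uniform Bernstein inequality under an entropy condition of the form (3). Theirs is the simplest earlier route to Theorem 2 that I know, and the closest to mine. It starts from an elementary inequality in two variables, passes to a second sample by Jensen's inequality, and finishes with a cover and Markov's inequality.

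I keep the second sample, the cover, and Markov's inequality. The simplification is that the two estimates of symmetrization, one to bring in the second sample and one to control it, are replaced by the identities (6) and (7) below. The only calculus left is a bound for $\log(1+t)$, applied to the original sample. None of the cited results is used in the proofs.

## SECTION 3: A bound for products

For a single $g$, the product from Section 1 has expectation 1. A supremum over a class costs little more than the number of functions needed to approximate the class at $2n$ points.

**5 Lemma:** Let $\mathcal G$ be a countable class of measurable functions, each taking its values in an interval of length $\frac12$. Suppose that for any $2n$ points of $S$ there is a subclass $\mathcal G_0$, of size at most $N$, such that each $g$ in $\mathcal G$ is within $1/(4n)$ of some $g_0$ in $\mathcal G_0$ at all those points. Then

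$$\mathbb E\sup_{g\in\mathcal G}\prod_{i=1}^n\bigl(1+g(\xi_i)-Pg\bigr)\le eN.$$

**Proof:** For $z=(x,y)$ in $S^n\times S^n$, put

$$\Pi_g(z)=\prod_{i=1}^n\bigl(1+g(x_i)-g(y_i)\bigr),\qquad \Pi^*(z)=\sup_{g\in\mathcal G}\Pi_g(z).$$

Every factor is at least $\frac12$. For $I\subseteq\{1,\ldots,n\}$, let $z^I$ be the result of exchanging $x_i$ with $y_i$ for each $i$ in $I$. Such an exchange reverses the sign of $d_i=g(x_i)-g(y_i)$. Working one factor at a time,

$$\int\Pi_g(x,y)\,P^n(dy)=\prod_{i=1}^n\bigl(1+g(x_i)-Pg\bigr),\tag{6}$$

$$2^{-n}\sum_I\Pi_g(z^I)=\prod_{i=1}^n\frac{(1+d_i)+(1-d_i)}{2}=1.\tag{7}$$

By (6), and because each map $z\mapsto z^I$ preserves $P^{2n}$, the expectation in the lemma is at most

$$\int\Pi^*(z)\,P^{2n}(dz)=\int 2^{-n}\sum_I\Pi^*(z^I)\,P^{2n}(dz).$$

Fix $z$, and choose $\mathcal G_0$ for its $2n$ coordinates. Passing from $g_0$ to $g$ adds at most $1/(2n)$ to each factor, and so multiplies that factor by at most $1+1/n$. Hence, for every $I$,

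$$\Pi^*(z^I)\le e\sum_{g_0\in\mathcal G_0}\Pi_{g_0}(z^I).$$

By (7), the last integrand is at most $eN$. □

Countability makes the suprema measurable. The subclass $\mathcal G_0$ is used only at a fixed $z$, so it need not be chosen measurably.

The second sample goes back to Vapnik and Červonenkis (1971), and pairwise exchanges appear in Pollard (1982). Both kinds of product are familiar as a gambler's capital. The one-sample product is used by Waudby-Smith and Ramdas (2024), and for PAC-Bayes bounds by Jang et al. (2023). Two-sample products, with the fairness property (7), are used by Shekhar and Ramdas (2024) and by Wang and Mao (2024, Appendix E). What I have not seen elsewhere is the use of (6) to join the two under a supremum.

## SECTION 4: Proof of Theorem 2

Fix $n$ with $h_n>0$, and fix $\lambda$ in $(0,\frac12]$. Write $f^+$ and $f^-$ for the positive and negative parts of $f$. I shall apply Lemma 5 to

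$$\mathcal G=\{\pm\lambda f^+,\ \pm\lambda f^-:f\in\mathcal F_n\},$$

whose members take values in $[0,\frac12]$ or in $[-\frac12,0]$. There are three steps: approximation, logarithms, and summation.

### APPROXIMATION

Given $2n$ points, let $Q$ be their empirical measure, and take $\delta=(2n)^{-3/2}$. By (3), there are at most $A(2n)^{3W/2}$ functions $f_0$ in $\mathcal F_n$ such that every $f$ in $\mathcal F_n$ has $Q(f-f_0)^2\le(2n)^{-3}$ for one of them. Each point has mass at least $1/(2n)$, so $|f-f_0|\le1/(2n)$ at every point. Taking positive or negative parts does not increase differences, and $\lambda\le\frac12$. Lemma 5 therefore applies with

$$N=4A(2n)^{3W/2}.$$

### LOGARITHMS

Suppose some $f$ in $\mathcal F_n$ has $|P_nf-Pf|>12\lambda\sigma(f)$. Then, for $u=f^+$ or for $u=f^-$, the deviation $D=P_nu-Pu$ satisfies $|D|>6\lambda\sigma(f)$. Since $0\le u\le1$ and $Pu\le\sigma(f)$,

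$$P_n(u-Pu)^2\le P_n|u-Pu|\le P_nu+Pu\le|D|+2\sigma(f).$$

Take $g=\pm\lambda u$, with the sign of $D$. Then $|g-Pg|\le\frac12$, and $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$. (The difference between the two sides vanishes at 0 and has derivative $t(1+2t)/(1+t)$.) Thus

$$\begin{aligned}
\frac1n\log\prod_{i=1}^n\bigl(1+g(\xi_i)-Pg\bigr)
&\ge\lambda|D|-\lambda^2\bigl(|D|+2\sigma(f)\bigr)\\
&\ge\tfrac12\lambda|D|-2\lambda^2\sigma(f)\\
&>\lambda^2\sigma(f)\ \ge\ \lambda^2h_n.
\end{aligned}$$

On the event in (4), then, the supremum in Lemma 5 exceeds $\exp(nh_n\lambda^2)$. Markov's inequality gives (4).

This bound for the logarithm is standard in the betting literature; see also Cesa-Bianchi, Mansour and Stoltz (2007).

### SUMMATION

Fix $\varepsilon>0$ with $\varepsilon\alpha_1\le\frac12$, and put $\lambda=\varepsilon\alpha_n$ in (4). Because $nh_n\alpha_n^2/\log n\to\infty$, the right-hand side is $O(n^{-2})$. By the Borel–Cantelli lemma,

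$$\limsup_{n}\ \alpha_n^{-1}\sup_{f\in\mathcal F_n}|P_nf-Pf|/\sigma(f)\le12\varepsilon\qquad\text{almost surely.}$$

Let $\varepsilon$ tend to zero along a sequence. This completes the proof of Theorem 2. □

The rest of the paper is not needed for the theorem. It shows that nothing was given up by using products: for small $\lambda$, Lemma 5 makes Chernoff's one-function calculation uniform with no loss in the exponent. For a single $f$, the ratio below has expectation exactly 1.

**8 Proposition:** Let $\mathcal F$ be a countable class of measurable functions into $[-1,1]$ that satisfies the capacity bound (3). For $|\lambda|\le\frac18$,

$$\mathbb E\sup_{f\in\mathcal F}\frac{\exp(n\lambda P_nf)}{(Pe^{\lambda f})^n}\le eA(2n+1)^{3W/2}.$$

**Proof:** Put $v=e^{\lambda f}$ and $g=v/Pv$. Since $Pg=1$, the product in Lemma 5 equals the displayed ratio. Also $\inf g\le1$ and $\sup g\le e^{1/4}\inf g$, so the values of $g$ lie in an interval of length $e^{1/4}-1<\frac12$.

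Given points $z_1,\ldots,z_{2n}$, put $\eta=1/(2n+1)$. Apply (3) with $\delta=\eta^{3/2}$, taking for $Q$ the average of $P$ and the $2n$ point masses. This supplies at most $A\eta^{-3W/2}$ functions $f_0$ in $\mathcal F$ such that each $f$ has, for one of them, $P|f-f_0|\le\eta$ and $|f-f_0|\le\eta$ at every $z_j$. Define $v_0$ and $g_0$ from $f_0$. The mean value theorem gives $|v-v_0|\le|f-f_0|/7$. Hence, at every $z_j$,

$$|g-g_0|=\frac{|v-v_0+g_0(Pv_0-Pv)|}{Pv}\le e^{1/8}(1+e^{1/4})\frac{\eta}{7}<\frac1{4n}.$$

Lemma 5 applies. □

The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives $\log Pe^{\lambda f}\le\lambda Pf+\lambda^2\operatorname{var}f$. If $\sigma(f)\ge\operatorname{var}f$ and $0<\lambda\le\frac18$, a deviation $|P_nf-Pf|>2\lambda\sigma(f)$ therefore pushes the ratio in Proposition 8 above $\exp(nh_n\lambda^2)$, for one of $\pm\lambda$. Markov's inequality and the summation step then show that Theorem 2 remains true with $\sigma(f)\ge P|f|$ weakened to $\sigma(f)\ge\operatorname{var}f$.

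Devroye (1982) preserved the one-set Hoeffding exponent for classes of sets by enlarging the combined sample to $n^2$ points. Here $2n$ points suffice, at the price of a restriction on $\lambda$. How far can that restriction be relaxed? The factors in Lemma 5 must stay nonnegative, and I do not know whether some other identity can play the part of (6) when they would not.
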